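# When Does Learning Converge in Quantum Common-Interest Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Piliouras, Sim and Varvitsiotis introduced non-commutative versions of the replicator dynamics (lin-QREP) and of linear multiplicative weights (lin-MMWU) for quantum common-interest games. They proved that the limit points of a trajectory form a connected set of fixed points. We determine exactly in which dimensions this set is always a single point. For two qubits, every trajectory converges, in every game and for every step size, and almost every limit has rank one for each player who affects the utility. In every other dimension there is a full-rank trajectory whose limit set is a circle. We also find a measure that lin-QREP preserves and lin-MMWU expands. With it we show that in almost every game, of any dimension, almost no trajectory converges to the set of Nash equilibria. This gives a negative answer to their open question on lin-QREP. Finally, reordering the matrix product in the update restores convergence to a Nash equilibrium from every full-rank start.

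## 1 Introduction

When all players of a game share one utility, any learning rule that improves this utility is also a decentralized optimization method. Two basic questions about such a rule are whether play settles down, and whether it settles at an equilibrium.

Lin, Piliouras, Sim and Varvitsiotis [1] raised these questions for *quantum common-interest games* (CIGs). Alice and Bob choose density matrices $\rho$ on $\mathbb C^n$ and $\sigma$ on $\mathbb C^m$, where $n,m\ge2$. Both receive $u(\rho,\sigma)=\operatorname{Tr}(R(\rho\otimes\sigma))$ for a fixed $R\succ0$. Maximizing $u$ is the Best Separable State (BSS) problem.

The main convergence theorem of [1] concerns the flow lin-QREP and its discretization lin-MMWU. It says that $u$ increases along trajectories and that each limit set is a compact connected set of fixed points. This does not show that a trajectory converges, because every pair of rank-one states is a fixed point. On the basis of simulations, [1] poses two open problems: to prove that lin-QREP converges to Nash equilibria, and to determine when lin-MMWU converges to rank-one states.

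**Contributions.** The following results hold for lin-QREP and for lin-MMWU with any step size $\eta\in(0,\infty]$.

1. *Every trajectory of every game converges if and only if $n=m=2$.* Theorem 5.1 proves convergence for two qubits with no assumption on the game. Theorem 6.1 constructs a limit circle in every other dimension.
2. *For two qubits, almost every limit has rank one* for each player who affects the utility (Theorem 5.2). In all dimensions the same holds, with exponential convergence, for trajectories whose limit points satisfy a strict payoff inequality (Theorem 4.1).
3. *In almost every game of any dimension, almost no trajectory converges to the set of Nash equilibria*, and almost none attains the BSS optimum in the limit (Theorem 4.2).

Items 2 and 3 rest on a volume inequality proved in Section 3. In Section 7 we show that a different non-commutative extension of the same classical dynamics converges to a Nash equilibrium from every full-rank start, in all dimensions and for any number of players.

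## 2 Background and Related Work

### 2.1 Convergence in classical games

Losert and Akin [2] proved pointwise convergence for the classical selection equation. In potential games, linear multiplicative weights converges to Nash equilibria from interior starts when fixed points are isolated [3], and replicator limits are typically pure [4]. The usual route to pointwise convergence is the Łojasiewicz inequality [5], which was recently extended to mirror descent with separable kernels [6]. That route is not available for lin-QREP, whose metric gradient vanishes at all rank-one profiles although $u$ is not constant there.

Volume arguments are also classical. Bimatrix replicator dynamics preserves a volume [7], and multiplicative weights expands one in zero-sum games [8].

### 2.2 Convergence in quantum games

Exponential quantum replicator dynamics and its regularized relatives preserve volume in the space of cumulative payoffs [9, 10]. We borrow the idea of tracking volume from these works. The measure we need is different, since lin-QREP is not defined through cumulative payoffs. Recent work treats last iterates in quantum zero-sum games [11] and annealed fixed-point iterations in general quantum games [12]. To our knowledge, Theorem 2.1 below is still the strongest convergence result for lin-QREP and lin-MMWU.

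### 2.3 Preliminaries

Write $u=\langle\rho,\Phi(\sigma)\rangle=\langle\Phi^\dagger(\rho),\sigma\rangle$, and put $H_A=\Phi(\sigma)-uI$ and $H_B=\Phi^\dagger(\rho)-uI$. The dynamics of [1] are

$$\dot\rho=\rho^{1/2}H_A\rho^{1/2},\qquad \dot\sigma=\sigma^{1/2}H_B\sigma^{1/2},\tag{lin-QREP}$$

$$\rho^+=\rho^{1/2}(I+\kappa H_A)\rho^{1/2},\qquad \sigma^+=\sigma^{1/2}(I+\kappa H_B)\sigma^{1/2},\qquad \kappa=\frac1{\eta^{-1}+u}.\tag{lin-MMWU}$$

In lin-MMWU the players alternate, and each move uses the current profile. For lin-QREP we set $\kappa=1$.

A trajectory is $x_t=(\rho_t,\sigma_t)$, its utility is $u_t\uparrow u_\infty$, and its set of limit points is $\Omega$. Matrix norms are Frobenius norms. Positive constants $c,C$ may change from line to line, and "almost every" refers to Lebesgue measure. A player is a *dummy* if $u$ does not depend on that player's strategy.

Since $R\succ0$, we have $c\le\kappa\le C$, and in discrete time $cI\preceq I+\kappa H_A\preceq CI$. Alice raises $u$ at the rate, or by the amount,

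$$\kappa\|\rho^{1/4}H_A\rho^{1/4}\|^2,\tag{1}$$

and likewise for Bob. For both dynamics it follows that

$$\|x_{t+1}-x_t\|^2\le C(u_{t+1}-u_t),\qquad c\rho_t\preceq\rho_{t+1}\preceq C\rho_t,\qquad c\sigma_t\preceq\sigma_{t+1}\preceq C\sigma_t.\tag{2}$$

A profile is a fixed point exactly when $\rho H_A\rho=0$ and $\sigma H_B\sigma=0$. It is a Nash equilibrium exactly when $H_A,H_B\preceq0$, and in that case $H_A\rho=0$ and $H_B\sigma=0$.

**Theorem 2.1** ([1]). *For both dynamics, $u$ is strictly increasing except at fixed points. The set $\Omega$ is compact and connected, and consists of fixed points with utility $u_\infty$.*

## 3 A Volume Inequality for lin-QREP and lin-MMWU

In this section we show that neither dynamic can contract a certain measure. For $X\succ0$ let
$$\mathcal D(X)=\prod_{i,j}\big(\lambda_i(X)+\lambda_j(X)\big).$$
This is the Jacobian of $X\mapsto X^2$ on Hermitian matrices. On full-rank states define $d\mu_n=\mathcal D(\rho^{1/2})^{-2}d\rho$, and let $\mu=\mu_n\times\mu_m$. Writing $\rho=U\operatorname{diag}(\lambda)U^\dagger$, Weyl's integration formula gives

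$$d\mu_n=C\prod_{i<j}\left(\frac{\sqrt{\lambda_i}-\sqrt{\lambda_j}}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}\right)^2\frac{d\lambda\,dU}{\lambda_1\cdots\lambda_n}\ \le\ C\,\frac{d\lambda\,dU}{\lambda_1\cdots\lambda_n}.\tag{3}$$

**Theorem 3.1.** *The time-$t$ map $T_t$ of either dynamic is injective on full-rank profiles, and $\mu(T_tE)\ge\mu(E)$ for every Borel set $E$ of such profiles. For lin-QREP, equality holds.*

*Proof.* Fix $A\succ0$ and consider $\rho\mapsto\rho^{1/2}A\rho^{1/2}$ on the positive definite cone. It is the composition of diffeomorphisms
$$\rho\ \mapsto\ X=\rho^{1/2}\ \mapsto\ Z=A^{1/2}XA^{1/2}\ \mapsto\ Z^2\ \mapsto\ A^{-1/2}Z^2A^{-1/2}.$$
The two congruences have reciprocal Jacobians, so the Lebesgue Jacobian is $\mathcal D(Z)/\mathcal D(X)$. Put $Y=(XAX)^{1/2}$. The Jacobian with respect to $\mathcal D(\rho^{1/2})^{-2}d\rho$ is then
$$J=\frac{\mathcal D(X)\,\mathcal D(Z)}{\mathcal D(Y)^2}.$$

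The matrix $Z'=X^{1/2}AX^{1/2}$ has the same spectrum as $Z$, and the eigenvalues of $Y$ are the singular values of $Z'^{1/2}X^{1/2}$. Horn's inequality for the singular values of a product [13] gives the majorization
$$\log\lambda(Y)\prec\tfrac12\big(\log\lambda(X)+\log\lambda(Z)\big),$$
with eigenvalues in decreasing order. The function $v\mapsto\sum_{i,j}\log(e^{v_i}+e^{v_j})$ is symmetric and convex, hence monotone under majorization. Monotonicity followed by convexity gives $2\log\mathcal D(Y)\le\log\mathcal D(X)+\log\mathcal D(Z)$. Thus $J\ge1$.

The measure on the cone is scale invariant, so it is a multiple of $d\mu_n\times d\log\operatorname{Tr}\rho$. Our map commutes with scaling. Hence the normalized map on states is a diffeomorphism with the same Jacobian $J\ge1$ with respect to $\mu_n$. Alice's move applies this map with $A=\eta^{-1}I+\Phi(\sigma)$ and leaves $\sigma$ fixed, and Bob's move is analogous. This proves the claim for lin-MMWU.

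For lin-QREP take $A=I+h\Phi(\sigma)$. We have $J=1$ at $h=0$ and $J\ge1$ for small $h$ of either sign, so $dJ/dh=0$ at $h=0$. This derivative is the $\mu$-divergence of Alice's vector field. The same holds for Bob, so the flow preserves $\mu$. ∎

The measure $\mu$ is infinite, but trajectories reach only polynomially much of it by time $t$. This rules out fast convergence to thin sets. Let $\mathcal M_{k,l}$ denote the profiles with ranks $(k,l)$.

**Lemma 3.2.** *Let $f$ be a real polynomial that does not vanish identically on $\mathcal M_{k,l}$. The initial profiles whose trajectories converge exponentially fast to a zero of $f$ in $\mathcal M_{k,l}$ form a null set.*

*Proof.* By countable additivity it suffices to treat, for fixed $K$, the set $E$ of such profiles with the following properties: $\|x_t-x_\infty\|\le Ke^{-t/K}$, and all initial eigenvalues and all nonzero limiting eigenvalues are at least $1/K$.

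For $(\rho,\sigma)\in T_tE$ write $\rho=U\operatorname{diag}(\lambda)U^\dagger$ with $\lambda$ decreasing. Let $\alpha$ be $(\lambda_1,\dots,\lambda_k)$ normalized to sum to one, and put $\hat\rho=U\operatorname{diag}(\alpha,0)U^\dagger$. Define $V,\beta,\hat\sigma$ in the same way. Then $|f(\hat\rho,\hat\sigma)|\le Ce^{-t/K}$.

The function $f(\hat\rho,\hat\sigma)$ is a nonzero real-analytic function of $(U,\alpha,V,\beta)$ on a connected manifold. By the standard sublevel estimate for such functions, the part of a compact set on which $|f|\le\delta$ has measure at most $C\delta^c$.

For large $t$, the $k$ largest eigenvalues of $\rho$ are at least $1/(2K)$. By (2) the others are at least $e^{-Ct}$, so each of them contributes a factor $\int d\lambda/\lambda=O(t)$ to (3). The same applies to $\sigma$. Therefore
$$\mu(E)\le\mu(T_tE)\le Ct^{n+m}e^{-ct}\longrightarrow0.\qquad∎$$

## 4 Limits in Games of Any Dimension

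Call a fixed point *regular* if $v^\dagger H_Av<0$ for every nonzero $v\in\ker\rho$, and likewise for Bob. In words, every state orthogonal to the support does strictly worse than the current strategy. Full-rank fixed points are regular. For a Nash equilibrium, regularity is strict complementarity.

**Theorem 4.1.** *Consider any game, and the trajectories for which either all points of $\Omega$ are regular, or $\Omega$ contains a regular pair of rank-one states.*

1. *Each such trajectory converges exponentially fast.*
2. *Outside a null set of initial profiles, the limit of such a trajectory has rank one for each non-dummy player, and it is not a Nash equilibrium unless $u$ is constant.*

*Proof.* **Local estimates.** Work near a regular fixed point with ranks $(k,l)$. Let $P$ be the spectral projector for the $k$ largest eigenvalues of $\rho$, and let $\epsilon=\operatorname{Tr}(P^\perp\rho)$. On a small neighborhood, $\rho\succeq cP$ and $P^\perp H_AP^\perp\preceq-cP^\perp$. Hence $\operatorname{Tr}(P^\perp\rho^{1/2}H_A\rho^{1/2})\le-c\epsilon$.

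For lin-QREP, this and the spectral gap give
$$\dot\epsilon\le-c\epsilon,\qquad\|\dot P\|\le C\|P^\perp\dot\rho P\|\le C\sqrt\epsilon.$$
For lin-MMWU, using the variational characterization of eigenvalue sums, we get
$$\epsilon_{t+1}\le\operatorname{Tr}(P_t^\perp\rho_{t+1})\le(1-c)\epsilon_t,\qquad\|P_{t+1}-P_t\|^2=2\operatorname{Tr}(P_t^\perp P_{t+1})\le C\epsilon_t.$$
The same estimates hold for Bob's projector $Q$. In particular, all fixed points in the neighborhood have ranks $(k,l)$ and are regular.

If $k=l=1$, then $\|\rho-P\|\le2\epsilon$. Summing the estimates shows that a trajectory that comes within a small distance $d$ of the fixed point stays within $C\sqrt d$ of it. So the second hypothesis implies the first.

**Part 1.** The ranks are locally constant on the connected set $\Omega$, hence constant. By compactness the local estimates hold uniformly for all large $t$. Thus $\epsilon_t\to0$, $P_t\to P_\infty$ and $Q_t\to Q_\infty$ exponentially fast.

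Let $L$ be the affine space of pairs of trace-one Hermitian matrices supported on $P_\infty$ and $Q_\infty$. The projection $\bar x_t$ of $x_t$ onto $L$ is exponentially close to $x_t$. The points of $\Omega$ are critical points of the quadratic function $u|_L$, so
$$|u(\bar x_t)-u_\infty|\le C\|\nabla(u|_L)(\bar x_t)\|^2\le C\big(\|P_tH_AP_t\|^2+\|Q_tH_BQ_t\|^2+e^{-ct}\big).$$

Let $G_t$ be $\dot u_t$ or $u_{t+1}-u_t$. By (1) and the bounds $\rho\succeq cP$, $\sigma\succeq cQ$, the right side is at most $C(G_t+e^{-ct})$. In discrete time we also use here that Alice's move changes $H_B$ by $O(\sqrt{G_t})$. Hence $u_\infty-u_t\le CG_t+Ce^{-ct}$, which forces $u_\infty-u_t$ to decay exponentially. By (2), $x_t$ converges exponentially fast.

**Part 2.** Fix ranks $(k,l)$. Suppose first that $k\ge2$ and Alice is not a dummy. The polynomial $f=\|\rho H_A\rho\|^2$ vanishes at fixed points. If it vanished on all of $\mathcal M_{k,l}$, then for each $\sigma$ of rank $l$ every $k$-dimensional compression of $\Phi(\sigma)$ would be scalar. Then $\Phi(\sigma)$ itself would be scalar. States of rank $l$ span the Hermitian matrices, so Alice would be a dummy. Hence Lemma 3.2 applies to $f$. The argument for Bob is the same.

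The polynomial $f=\|H_A\rho\|^2+\|H_B\sigma\|^2$ vanishes at Nash equilibria. If it vanished on all of $\mathcal M_{k,l}$, every vector would be an eigenvector of $\Phi(\sigma)$ for each $\sigma$ of rank $l$, and likewise for Bob. Both players would be dummies and $u$ would be constant. Otherwise Lemma 3.2 applies again. ∎

We can now settle the question of convergence to Nash equilibria.

**Theorem 4.2.** *For almost every $R$, all Nash equilibria are regular. In every game with this property, for almost every initial profile, $\Omega$ is not contained in the set of Nash equilibria and $u_\infty<\max u$.*

*Proof.* The first claim is a dimension count like the one for semidefinite programs [14]. Write $R=R_0+L_A\otimes I+I\otimes L_B$, with $L_A,L_B$ traceless and $R_0$ in a fixed complementary subspace. Fix $R_0$, and let $\Phi_0$ be its payoff map.

At a Nash equilibrium put $Y_A=\rho+H_A$ and $Y_B=\sigma+H_B$. Their positive parts are $\rho$ and $\sigma$, and the equilibrium is regular exactly when both matrices are invertible. Moreover $L_A$ is the traceless part of $H_A-\Phi_0(\sigma)$, and similarly for $L_B$. So $(L_A,L_B)$ is a semialgebraic function of $(Y_A,Y_B)$.

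The pairs $(Y_A,Y_B)$ whose positive parts have trace one and which satisfy $\det Y_A\det Y_B=0$ form a semialgebraic set of dimension at most $n^2+m^2-3$. Its image is null in the $(n^2+m^2-2)$-dimensional space of pairs $(L_A,L_B)$. Fubini's theorem gives the first claim.

Now suppose all Nash equilibria are regular. Then $u$ is not constant. If $\Omega$ consists of Nash equilibria, Theorem 4.1 places the initial profile in a null set. If $u_\infty=\max u$, then $\Omega$ consists of maximizers, which are Nash equilibria. ∎

**Discussion.** The local estimates show why learning stops early. The support turns at speed $O(\sqrt\epsilon)$ while $\epsilon$ decays exponentially, so it freezes before it lines up with a best response. In the games of Theorem 4.2 some maximizer of $u$ is a regular rank-one pair, so Theorem 4.1 applies on a nonempty open set of initial profiles.

## 5 Learning in Two-Qubit Games

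In this section $n=m=2$, and we drop all regularity assumptions.

### 5.1 Coordinates

Let $\tau=(\tau_1,\tau_2,\tau_3)$ be the Pauli matrices. For a state $\rho=\frac12(I+r\cdot\tau)$ put
$$s=\sqrt{1-|r|^2}=2\sqrt{\det\rho},\qquad p=\frac r{1+s},\qquad\text{so that}\qquad r=p+sp=\frac{2p}{1+|p|^2}.$$
The vector $p$ is the Poincaré-ball coordinate of the qubit (cf. [15]), and $\rho^{1/2}=(I+p\cdot\tau)/\sqrt{2(1+|p|^2)}$.

We index the players by $1,2$. The utility is $u=u_0+a\cdot r_1+b\cdot r_2+r_1^\top Mr_2$, with gradients $g_1=a+Mr_2$ and $g_2=b+M^\top r_1$. We write $d$ for a time derivative or a one-move increment, and $\int$ for an integral or a sum. In discrete time a player's coefficients are evaluated just before that player moves.

For each player,
$$dr=\kappa s\big(g-(r\cdot g)p\big),\qquad dp=h\big(g+\beta|g|^2p\big),\tag{4}$$
where $cs\le h\le Cs$, $0\le\beta\le C$, and $\beta|g|\le\bar\beta$ for a constant $\bar\beta\in(0,1)$.

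The first formula follows from the identity
$$\rho^{1/2}(g\cdot\tau)\rho^{1/2}=\tfrac12\big[(r\cdot g)I+(sg+(r\cdot g)p)\cdot\tau\big].$$
For the second, note that $I+\kappa H$ is a positive multiple of $I+v\cdot\tau$, where $v=\kappa g/(1-\kappa\, r\cdot g)$ and $|v|\le1-c$. Put $s_v=\sqrt{1-|v|^2}$. The same identity and multiplicativity of the determinant give
$$r^+=\frac{r+sv+(r\cdot v)p}{1+r\cdot v},\qquad s^+=\frac{ss_v}{1+r\cdot v},\qquad p^+-p=\frac{s}{1+r\cdot v+ss_v}\Big(v+\frac{|v|^2}{1+s_v}\,p\Big).\tag{5}$$
For lin-QREP the first-order term of (5) gives $h=s/(1+s)=(1-|p|^2)/2$ and $\beta=0$.

Let $\hat p=p/|p|$, or any unit vector if $p=0$, and split $g=g_\parallel\hat p+g_\perp$. A player's gain is $g\cdot dr=\kappa s(|g_\perp|^2+sg_\parallel^2)$. Since $u$ is bounded,
$$\int\big(s|g_\perp|^2+s^2|g|^2\big)<\infty.\tag{6}$$

### 5.2 Convergence of every trajectory

**Theorem 5.1.** *In every two-qubit CIG, every trajectory of lin-QREP, and of lin-MMWU with any $\eta\in(0,\infty]$, converges to a single profile.*

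*Proof.* Steps 1 and 2 also hold with the players exchanged.

**Step 1: if $g_2$ vanishes at a point $(z,z')\in\Omega$, then $r_1\to z$.** In this case $u(z,\cdot)\equiv u_\infty$. Dropping the index 1, at all times
$$e:=g\cdot(z-r)=u_\infty-u\ge0.$$
The function $V(p)=\log(1+|p|^2)-z\cdot p$ is strictly convex on the unit ball and has gradient $r-z$. Its unique minimizer is therefore the point with $r=z$. Put $\delta=(r-z)\cdot\hat p$. By (4),
$$dV\le h\big(-e+\beta|g|^2\max(\delta,0)\big)+Cs^2|g|^2.$$

Suppose $\delta>0$. We have $e=-\delta g_\parallel+z_\perp\cdot g_\perp$, as well as $\delta\le2$ and $|z_\perp|^2\le2(1-z\cdot\hat p)\le2(\delta+s^2)$. Hence
$$\delta|g|\le e+(|z_\perp|+\delta)|g_\perp|\le e+3\sqrt{\delta+s^2}\,|g_\perp|.$$
Multiplying by $|g|$ and using Young's inequality,
$$\delta|g|^2\le e|g|+(1-\bar\beta)(\delta+s^2)|g|^2+C|g_\perp|^2.$$
Since $\beta|g|\le\bar\beta$, this rearranges to $\beta\delta|g|^2\le e+C(s^2|g|^2+|g_\perp|^2)$.

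So in all cases $dV\le C(s|g_\perp|^2+s^2|g|^2)$. By (6), $V(p_t)$ converges. Its limit is the minimum of $V$, because $z$ is a limit point of $r$. Thus $r\to z$.

**Step 2: if $g_1$ has no zero on $\Omega$, then $r_1$ has finite length and converges to a unit vector.** By (4), $g_1\cdot dp_1\ge cs_1|g_1|^2$. Substitute $p_1=r_1-s_1p_1$. The integral of $g_1\cdot dr_1$ is Alice's total gain, which is bounded. Integrating or summing the other term by parts, and using (2) to shift the index in discrete time, gives
$$\int_0^Ts_1|g_1|^2\le C+C\int_0^Ts_1|dr_2|.\tag{7}$$
Eventually $|g_1|\ge c$, and $|dr_2|\to0$ by Theorem 2.1. So (7) yields $\int s_1<\infty$. Since $|dr_1|\le Cs_1$, the claim follows.

These steps prove the theorem when both gradients have zeros on $\Omega$, and when neither has. By symmetry one case remains.

**Step 3: $g_2$ has a zero on $\Omega$ and $g_1$ has none.** Now $r_1$ has finite length and converges to a unit vector $z$, and $g_2=M^\top(r_1-z)$. We must show that $p_2$ converges. If either initial state has rank one, then $s_2\equiv0$ or $g_2\equiv0$, and Bob never moves. So assume $s_1,s_2>0$.

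Bob's version of (7) gives $\int s_2|g_2|^2<\infty$. We may therefore define
$$q(t)=p_2(t)+\int_t^\infty h_2\beta_2|g_2|^2p_2.$$
Then $q-p_2\to0$. With $\Pi=I-zz^\top$, equation (4) gives
$$dq=h_2g_2,\qquad dg_2=\kappa s_1\big(M^\top\Pi a+M^\top\Pi M\,r_2+o(1)\big).$$
Choose Bob's orthonormal coordinates so that $M^\top\Pi M=\operatorname{diag}(m_1,m_2,m_3)$. Let $J$ be the set of indices $j$ for which $p_{2,j}$ does not converge, and suppose $J\ne\emptyset$.

If $m_j=0$, the $j$th column of $M$ is a multiple of $z$. Since $(r_1-z)\cdot z\le0$, the coordinate $g_{2,j}$ never changes sign. Then $q_j$ is monotone and $j\notin J$. So for $j\in J$ we have $m_j>0$ and
$$dg_{2,j}=\kappa s_1m_j\big(r_{2,j}-\zeta_j+o(1)\big)$$
for a constant $\zeta_j$. Reversing axes if necessary, we may assume $\zeta_j\ge0$.

Put $\psi=(1+|p_2|^2)/2\in[\frac12,1]$, so that $p_2=\psi r_2$. Overlines and underlines denote upper and lower limits.

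For $j\in J$, the coordinate $q_j$ has arbitrarily late local maxima with values tending to $\overline p_{2,j}$. At each of them $dg_{2,j}\le0$. In continuous time this holds because $g_{2,j}=0$ and $\ddot q_j=h_2\dot g_{2,j}$ there. In discrete time, $g_{2,j}$ is nonnegative at the preceding move of Bob and nonpositive at the next one, so Alice's move in between does not increase it. Hence $r_{2,j}\le\zeta_j+o(1)$ at these times. Local minima give the opposite inequality, and therefore
$$\zeta_j\underline\psi\le\underline p_{2,j}<\overline p_{2,j}\le\zeta_j\overline\psi\qquad(j\in J).$$

In particular $\underline\psi<\overline\psi$. Let $Z=\sum_{j\in J}\zeta_j^2$ and $B=1+\sum_{j\notin J}\lim p_{2,j}^2\ge1$. Squaring and summing,
$$2\overline\psi\le B+Z\overline\psi^{\,2},\qquad2\underline\psi\ge B+Z\underline\psi^2.$$
The second inequality gives $Z\underline\psi^2\le2\underline\psi-1\le\underline\psi^2$, so $Z\le1$. Subtracting the two inequalities and dividing by $\overline\psi-\underline\psi$ gives $2\le Z(\overline\psi+\underline\psi)<2$. This contradiction shows $J=\emptyset$. ∎

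### 5.3 The rank of the limit

A dummy never moves, so the hypothesis of the next theorem cannot be weakened.

**Theorem 5.2.** *In every two-qubit CIG, under either dynamic, the limit strategy of each non-dummy player has rank one for almost every initial profile.*

*Proof.* Suppose Alice is not a dummy and her limit has rank two. If Bob's limit also has rank two, the limit is regular and Theorem 4.1 applies. Otherwise $r_2$ converges to a point of
$$\Gamma=\{r:|r|=1,\ a+Mr=0\},$$
because $g_1=0$ at the limit. Since Alice is not a dummy, $\Gamma$ is contained in a circle.

Suppose this happens on a set $E$ of positive measure. By countable additivity and Egorov's theorem, we may shrink $E$ so that:

- $s_1(t)\ge c$ for all $t$, and $s_2(0)\ge c$;
- $\operatorname{dist}(r_2(t),\Gamma)\to0$ uniformly along integer times;
- $u(x)<\ell\le u(T_1x)$ for all $x\in E$ and a fixed rational $\ell$.

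The last condition and injectivity make the sets $T_tE$, $t=0,1,\dots$, pairwise disjoint.

For small $\epsilon$, stop each trajectory at the first integer time with $s_2\le\epsilon$. By disjointness and Theorem 3.1, the stopped profiles have measure at least $\mu(E)$. By (2) they satisfy $c\epsilon\le s_2\le\epsilon$, and the stopping times tend to infinity uniformly as $\epsilon\to0$. The eigenvalue integrals in (3) over the stopped profiles are bounded independently of $\epsilon$, while the direction of $r_2$ is confined to a shrinking neighborhood of $\Gamma$. Their measure thus tends to zero, a contradiction. ∎

**Remark 5.3 (Uniform initialization).** The exploitability experiments for lin-QREP in [1] start from maximally mixed states, a single profile that Theorem 4.2 does not cover. Convergence to Nash equilibria fails there too. Take
$$R=4I+\tau_1\otimes I+I\otimes\tau_3+\tau_3\otimes\tau_3.$$
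Then $g_1=(1,0,r_{2,3})$ and $g_2=(0,0,1+r_{1,3})$. From $p_1=p_2=0$, the third coordinates stay nonnegative and $r_{2,3}$ increases to $1$ without reaching it. Alice's limit $p_1=(\int h_1,\,0,\,\int h_1r_{2,3})$ has third coordinate smaller than its first. Her unique best response is $(1,0,1)/\sqrt2$.

## 6 Non-Convergence Beyond Two Qubits

We now show that Theorem 5.1 holds in no other dimension.

**Theorem 6.1.** *Let $(n,m)\ne(2,2)$. For lin-QREP, and for lin-MMWU with any $\eta\in(0,\infty]$, there is a CIG with a full-rank trajectory whose limit set is a circle.*

In the construction, Bob approaches a rank-one state at rate $1/t$ while Alice rotates through the angle $\sqrt5\log t$.

*Proof.* By symmetry assume $m\ge3$. For lin-MMWU it suffices to treat $\eta=\infty$. Indeed, step size $\eta$ in the game $(LR-I)/\eta$, with $L$ a large scalar, gives the same updates as step size $\infty$ in the game $R$.

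**The game.** Split $\mathbb C^n=\mathbb C^2\oplus\mathbb C^{n-2}$ and $\mathbb C^m=\mathbb Ce_0\oplus\operatorname{span}(e_1,\dots,e_{m-1})$. Set
$$\omega=\sqrt5,\qquad q_*=\sqrt{\sqrt2-1},\qquad\lambda=\frac{1+q_*^2}{2q_*},\qquad\gamma=\sqrt{\frac{1+\sqrt2}{1950}}.$$
On $\operatorname{span}(e_1,\dots,e_{m-1})$ let $K=\gamma\operatorname{diag}(104,54,\dots,54)$ and $E=e_2e_2^\dagger$.

For a state $\rho_0$ on $\mathbb C^2$ with Bloch vector $(\operatorname{Re}w,\operatorname{Im}w,\zeta)$, put $b=\sqrt{39}\,e_1+\lambda we_2$ and $\varphi=1-\lambda^2|w|^2$. Define
$$\Phi^\dagger(\rho_0)=I+\delta\begin{pmatrix}0&b^\dagger\\b&\zeta K\end{pmatrix}+\chi\delta^2\begin{pmatrix}0&0\\0&bb^\dagger+\varphi E\end{pmatrix},$$
with $\chi=0$ for lin-QREP and $\chi=1$ for lin-MMWU. The terms in $|w|^2$ cancel, so this is affine in the Bloch vector. Let $\Phi^\dagger$ send every state on $\mathbb C^{n-2}$ to $I+\frac{26}{25}\sqrt{39}\,\delta(e_0e_1^\dagger+e_1e_0^\dagger)$, and let it vanish on off-diagonal blocks. Fix $\delta>0$ small enough that $R\succ0$.

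**Coordinates.** We use states $\rho=(1-\alpha)\rho_0\oplus\frac\alpha{n-2}I$, omitting $\alpha$ if $n=2$. This form is preserved, and $\rho_0$ moves according to (4) and (5). Write its vector $p$ as $(\operatorname{Re}q,\operatorname{Im}q,p_3)$. Near $e_0e_0^\dagger$, write
$$\sigma=U(y)\begin{pmatrix}1-\operatorname{Tr}S^2&0\\0&S^2\end{pmatrix}U(y)^\dagger,\qquad U(y)=\exp\begin{pmatrix}0&-y^\dagger\\y&0\end{pmatrix},\qquad S\succ0.$$

Suppose $y,p_3=O(\epsilon)$ and $S,\alpha=O(\epsilon^2)$. If $\chi=1$, suppose also $\varphi=O(\epsilon)$. Put
$$\theta=\tfrac12(1-|q|^2),\qquad N=\zeta K-yb^\dagger-by^\dagger-2\operatorname{Re}(b^\dagger y)I.$$
We claim that
$$\begin{aligned}
dq&=2\delta\lambda\theta y_2+O(\epsilon^2),&dp_3&=\delta\theta\,y^\dagger Ky+O(\epsilon^3),\\
dy&=\delta Sb+O(\epsilon^3),&d(S^2)&=S(\delta N+\chi\delta^2\varphi E)S+O(\epsilon^6),\\
d\alpha&=\delta\alpha\big(\tfrac{52}{25}\sqrt{39}\operatorname{Re}y_1-2\operatorname{Re}b^\dagger y\big)+O(\epsilon^4).
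\end{aligned}\tag{8}$$
Alice's three equations follow from (4) and (5), because the lower blocks of $\sigma$ are $y+O(\epsilon^2)$ and $yy^\dagger+O(\epsilon^3)$.

For Bob, let $A\succ0$ satisfy $\operatorname{Tr}(\sigma A)=1$. Put $\tilde A=U(y)^\dagger AU(y)$, and let $\hat A$ be the Schur complement of its entry $\tilde A_{00}=1+O(\epsilon^4)$. Then
$$U(y)^\dagger\sigma^{1/2}A\sigma^{1/2}U(y)=vv^\dagger+(0\oplus S\hat AS),\qquad v=(1,S\tilde A_{\perp0})+O(\epsilon^4).$$
The top eigenvector of this matrix is $v+O(\epsilon^4)$, which gives $y^+=y+S\tilde A_{\perp0}+O(\epsilon^3)$. The frame $U(y)$ changes by $O(\epsilon^2)$, and $vv^\dagger$ contributes $O(\epsilon^8)$ to the new lower block. Hence $(S^+)^2=S\hat AS+O(\epsilon^6)$. The remainders are analytic in $y,S,A$.

For lin-QREP, take $A=I+hH_B$ and differentiate at $h=0$. This gives (8), since the lower block of $U(y)^\dagger H_BU(y)$ is $\delta N+O(\epsilon^2)$.

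For lin-MMWU, take $A=\Phi^\dagger(\rho)/u$. Here $u=1+2\delta\operatorname{Re}b^\dagger y+O(\epsilon^2)$, the matrix $\hat A^{-1}$ is the lower block of $U(y)^\dagger A^{-1}U(y)$, and
$$\begin{pmatrix}1&\delta b^\dagger\\\delta b&I+\delta^2bb^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}1+\delta^2|b|^2&-\delta b^\dagger\\-\delta b&I\end{pmatrix}.$$
Expanding to first order gives $\hat A=I+\delta N+\delta^2\varphi E+O(\epsilon^2)$. This proves (8).

**A self-similar spiral.** Let $\epsilon=1/(\delta t)$ and $\mathcal R=I+(t^{i\omega}-1)E$. Define $\xi=(Q,P,a,Y,\Sigma)$ by
$$q=t^{i\omega}Q,\qquad p_3=\epsilon P,\qquad\alpha=\epsilon^2a,\qquad y=\epsilon\mathcal RY,\qquad S=\epsilon^2\mathcal R\Sigma\mathcal R^\dagger.$$
The game is invariant under rotating $w$ and $e_2$ by a common phase, so $t^{i\omega}$ drops out of the equations. In the time $\log t$, the leading part of (8), without the term in $\varphi$, is the vector field $F$ given by
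$$\begin{aligned}
Q'&=-i\omega Q+2\lambda\theta Y_2,&P'&=P+\theta\,Y^\dagger KY,\\
Y'&=(I-i\omega E)Y+\Sigma b,&(\Sigma^2)'&=4\Sigma^2-i\omega[E,\Sigma^2]+\Sigma N\Sigma,\\
a'&=a\big(2+\tfrac{52}{25}\sqrt{39}\operatorname{Re}Y_1-2\operatorname{Re}b^\dagger Y\big).
\end{aligned}$$
Here $\theta,b,N$ are evaluated at $q=Q$, $y=Y$ and $(w,\zeta)=2(Q,P)/(1+|Q|^2)$.

The field $F$ vanishes at the point $\xi_*$ with $Q=q_*$, $P=-(1+q_*^2)/(2\gamma)$, $a=1$, and
$$Y=-\frac{25+i\sqrt5}{\sqrt{39}}\,e_1+i\sqrt5\,e_2,\qquad\Sigma=\begin{pmatrix}\frac{11}{13}&\frac{-8+i\sqrt5}{\sqrt{39}}\\[2pt]\frac{-8-i\sqrt5}{\sqrt{39}}&3\end{pmatrix}\oplus I_{m-3}.$$
The displayed block has trace $50/13$ and determinant $10/13$, so $\Sigma\succ0$. At this point $b=\sqrt{39}\,e_1+e_2$, $\zeta=-1/\gamma$, and
$$2\lambda\theta=q_*,\qquad2\operatorname{Re}b^\dagger Y=-50,\qquad Y^\dagger KY=1950\gamma,\qquad\Sigma b=\tfrac{25+i\sqrt5}{\sqrt{39}}e_1-(5+i\sqrt5)e_2.$$
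These values give $Q'=P'=a'=0$ and $Y'=0$. The remaining equation is
$$4I+N=i\omega(\Sigma^{-1}E\Sigma-\Sigma E\Sigma^{-1}).$$
Both sides are Hermitian, vanish outside positions $(1,2)$ and $(2,1)$, and have $(1,2)$ entry $(25+40i\sqrt5)/\sqrt{39}$.

It now suffices to find a trajectory with $\xi\to\xi_*$. Such a trajectory has full rank. Its limit set is the circle $\sigma=e_0e_0^\dagger$, $\alpha=\zeta=0$, $|w|=1/\lambda$.

**Continuous time.** The exact equations form a smooth autonomous system $\xi'=F(\xi)+O(\epsilon)$, $\epsilon'=-\epsilon$, with equilibrium $(\xi_*,0)$. The coordinate $\epsilon$ is a left eigenvector of the linearization with eigenvalue $-1$. It therefore does not vanish identically on the stable subspace. By the stable manifold theorem, some solution with $\epsilon>0$ converges to $(\xi_*,0)$.

**Discrete time.** Now we must also keep $\varphi$ of order $1/t$. Let $V$ be the vector field with $(\Sigma^2)'=\Sigma E\Sigma$ and all other components zero. Letting vector fields act as derivations, define
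$$\varphi_1=1-\frac{4\lambda^2|Q|^2}{(1+|Q|^2)^2},\qquad\varphi_2=F\varphi_1,\qquad\varphi_3=F\varphi_2.$$
All three vanish at $\xi_*$, and $\varphi=\varphi_1+O(t^{-2})$. Alice's move adds $\varphi_2/t+O(t^{-2})$ to $\varphi_1$. So when $\varphi_1=O(1/t)$, equation (8) shows that one round changes $\xi$ by
$$\Delta\xi=t^{-1}F+\delta^2(\varphi_1+t^{-1}\varphi_2)V+O(t^{-2}).\tag{9}$$

We have $\varphi_2=k(|Q|)\operatorname{Re}(\bar QY_2)$ for a smooth function $k$ with $k(q_*)\ne0$. Hence $V\varphi_1=V\varphi_2=0$, and the only term of $\varphi_3$ involving $\Sigma$ is $k(|Q|)\operatorname{Re}(\bar Q(\Sigma b)_2)$. At $\xi_*$, on the $2\times2$ block, the Cayley–Hamilton theorem gives
$$V\Sigma=\frac{\Sigma E\Sigma+(\det\Sigma)E}{2\operatorname{Tr}\Sigma}.$$
It follows that $V\varphi_3(\xi_*)=-\frac{37}{20}q_*k(q_*)\ne0$.

The functions $\varphi_1,\varphi_2,\varphi_3$ successively bring in the variables $Q,Y,\Sigma$, so their differentials are independent at $\xi_*$. Complete them to local coordinates $(x,\varphi_1,\varphi_2,\varphi_3)$ centered at $\xi_*$, and put $z=(t\varphi_1,\,t^{2/3}\varphi_2,\,t^{1/3}\varphi_3)$. For small $x$ and bounded $z$, equation (9) becomes
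$$\begin{aligned}
\Delta x&=t^{-1}\big[Fx+\delta^2z_1Vx+O(t^{-1/3})\big],\\
\Delta z&=t^{-2/3}\big[(z_2,\ z_3,\ F\varphi_3+\delta^2z_1V\varphi_3)+O(t^{-1/3})\big],
\end{aligned}$$
with the coefficients evaluated at the point with coordinates $(x,0,0,0)$.

The leading terms vanish at $x=0$, $z=0$. The $z$-derivative of the second has as eigenvalues the cube roots of the nonzero real number $\delta^2V\varphi_3(\xi_*)$, and none of these lies on the imaginary axis. Lemma A.1 gives a solution with $(x,z)\to0$, hence $\xi\to\xi_*$. ∎

## 7 A Reordered Update That Reaches Nash Equilibria

Both failures disappear when the payoff operator is placed on the outside of the product. Consider $N$ players with $u=\operatorname{Tr}(R(\rho_1\otimes\dots\otimes\rho_N))$ and $R\succ0$, and define $H_i$ as before. The reordered dynamics are
$$\dot\rho_i=\tfrac12(H_i\rho_i+\rho_iH_i),\qquad\rho_i^+=(I+\kappa H_i)^{1/2}\rho_i(I+\kappa H_i)^{1/2},\tag{10}$$
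with discrete moves made in cyclic order. For diagonal games and states they coincide with lin-QREP and lin-MMWU.

Updates of this shape are familiar from quantum tomography [16]; see also [17]. The first half of the proof below is the standard combination of a factorization [18] with the Łojasiewicz argument [5, 19]. The second half identifies the limit.

**Theorem 7.1.** *In every $N$-player quantum CIG and for every $\eta\in(0,\infty]$, the utility increases strictly along both dynamics (10) except at fixed points, and every trajectory converges. If the initial states have full rank, the limit is a Nash equilibrium.*

*Proof.* **Convergence.** Write $\rho_i=W_iW_i^\dagger$ with $W_i$ square and $\|W_i\|=1$. On this product of spheres $u$ is analytic, with gradient $(2H_iW_i)_i$. The dynamics lift to $\dot W_i=\frac12H_iW_i$ and $W_i^+=(I+\kappa H_i)^{1/2}W_i$. The first is an analytic gradient flow on a compact manifold, so it converges by Łojasiewicz's theorem.

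A discrete move gains exactly $\kappa\|H_iW_i\|^2$. Its length is at most $\kappa\|H_iW_i\|$, because $|\sqrt{1+x}-1|\le|x|$. Let $e_t=u_\infty-u_t$ and $G_t=e_t-e_{t+1}$. The length of round $t$ is at most $C\sqrt{G_t}$. By Lipschitz continuity, so is the norm of the gradient at the start of that round.

The Łojasiewicz inequality gives $e_t^\vartheta\le C\|\operatorname{grad}u\|\le C\sqrt{G_t}$ for large $t$ and some $\vartheta\in(0,1)$. Unless the trajectory has stopped,
$$\sqrt{G_t}\le CG_te_t^{-\vartheta}\le C\big(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\big).$$
The right side is summable, so the trajectory converges.

**The limit.** Fix a player, drop the index, and let $H$ be the limit of $H_i$. At integer times $W_{t+1}=B_tW_t$, where the $B_t$ are invertible and converge to $B=e^{H/2}$ or $B=(I+\kappa H)^{1/2}$.

Suppose $H\not\preceq0$. Then the top eigenvalue $\beta$ of $B$ exceeds $1$. Let $P$ be its spectral projector. For some $T$ and all $t\ge T$, the matrix $B_t$ maps the cone $\{v:|P^\perp v|\le|Pv|\}$ into itself, and on this cone it multiplies $|Pv|$ by at least $(1+\beta)/2$. Since $W_T$ is invertible, some $v\ne0$ has $W_Tv$ in the cone. Then $|W_tv|\to\infty$, contradicting $\|W_t\|=1$. Hence $H\preceq0$ for every player. ∎

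## 8 Conclusion

The set-convergence theorem of [1] improves to pointwise convergence in all games exactly when both players hold qubits. Its open question on convergence of lin-QREP to Nash equilibria has a negative answer in almost every game. Its question on rank-one limits is answered here for two qubits, and in higher dimensions for trajectories with regular limit points.

We have not decided whether almost every trajectory converges to a rank-one profile in a generic game of higher dimension. Theorem 6.1 provides non-convergent trajectories, but not a set of positive measure. When the aim is to reach a Nash equilibrium, the reordered update (10) does so with the same first-order feedback.

## Appendix A: An Auxiliary Lemma

The following is a two-time-scale version of the classical Lyapunov–Perron construction.

**Lemma A.1.** *Let $f,g$ be smooth and vanish at $(0,0)$, and suppose $\Lambda=\partial_zg(0,0)$ has no eigenvalue on the imaginary axis. Consider the recursion*
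$$x_{t+1}-x_t=t^{-1}\big[f(x_t,z_t)+O(t^{-1/3})\big],\qquad z_{t+1}-z_t=t^{-2/3}\big[g(x_t,z_t)+O(t^{-1/3})\big],$$
*where the errors are continuous in $(x_t,z_t)$ and the bounds are uniform near the origin. Then some solution, defined for all large $t$, tends to $(0,0)$.*

*Proof.* By the implicit function theorem, $g(x,\bar z(x))=0$ for a smooth $\bar z$ with $\bar z(0)=0$. Replace $z$ by $z-\bar z(x)$. This preserves the form of the recursion, because $\Delta x=O(1/t)$. Now, for some matrix $B$,
$$f=Bx+O(|x|^2+|z|),\qquad g=\Lambda z+O\big((|x|+|z|)|z|\big).$$

Choose $\nu\in(0,\frac14)$ such that $B+\nu I$ has no eigenvalue on the imaginary axis. Put $\tilde x=t^\nu x$ and $\tilde z=t^{1/4}z$. Uniformly for $|\tilde x|,|\tilde z|\le1$,
$$\Delta\tilde x=t^{-1}\big[(B+\nu I)\tilde x+o(1)\big],\qquad\Delta\tilde z=t^{-2/3}\big[\Lambda\tilde z+o(1)\big].$$

Each equation has the form $\Delta v=h_t(Lv+e_t)$, where $h_t\to0$, $\sum h_t=\infty$, and $L$ has no eigenvalue on the imaginary axis. In adapted norms and for large $t$, the operator $I+h_tL$ has norm at most $1-ch_t$ on the stable subspace of $L$. Its inverse satisfies the same bound on the unstable subspace.

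Given a bounded sequence $(e_t)_{t\ge t_0}$, solve the stable part forward from $0$ at time $t_0$, and the unstable part backward from infinity. This gives a solution with $\sup|v_t|\le C\sup|e_t|$, where $C$ does not depend on large $t_0$. On bounded sets the solution depends continuously on $(e_t)$ in the topology of termwise convergence.

Now take any pair of sequences in the unit balls, evaluate the two $o(1)$ terms along them, and solve the two linear equations. For large $t_0$ this defines a continuous map of a compact convex set of sequences into itself. The Schauder–Tychonoff theorem gives a fixed point. It solves the recursion and satisfies $|x_t|\le t^{-\nu}$ and $|z_t|\le t^{-1/4}$. ∎
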